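\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\Norm}[1]{\left\| #1 \right\|}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BW}{\mathbb{W}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\fP}{\mathcal{P}}
\newcommand{\fD}{\mathcal{D}}
\newcommand{\fG}{\mathcal{G}}
\newcommand{\fL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\rd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Dimension-Free Zeroth-Order Nonsmooth Sampling\\ with Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
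We study sampling from a density proportional to $e^{-f-\psi}$ on $\BR^d$, where $\psi$ is a known $\mu$-strongly convex regularizer and $f$ is a convex nonsmooth expectation.
A query returns two values of one fresh sample function, whose Lipschitz constant has $p$th moment at most $L^p$ for some $p\in(1,2]$.
We propose a sampler in which a clipped two-point difference steers the Brownian motion of a recursive Langevin run.
For $p<2$ it reaches total variation error $\epsilon$ with $\fO(\kappa^{\frac{p}{2(p-1)}}\epsilon^{-\frac{1}{p-1}})$ expected queries, where $\kappa=L^2/\mu$.
This bound does not depend on $d$, and it is optimal up to a constant depending on $p$, even among algorithms that see each sample function in full.
For $p=2$ we obtain the optimal term $\kappa/\epsilon$ plus an additive $\kappa\log\kappa$.
We also give a dimension-free bound for nonconvex nonsmooth $f$ under a log-Sobolev inequality.
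\end{abstract}

\section{Introduction}
The problem studied here is to draw a sample from the distribution
\begin{equation}\label{obj}
    \pi(\rd x)\propto\exp\big(-f(x)-\psi(x)\big)\,\rd x,\qquad f(x)=\BE_{\xi\sim\fP}[F(x;\xi)],
\end{equation}
on $\BR^d$. The regularizer $\psi$ is known and $\mu$-strongly convex. Each sample function $F(\cdot;\xi)$ has a Lipschitz constant $L(\xi)$, and it need not be smooth or convex.
Gibbs posteriors and the regularized exponential mechanism of differential privacy \cite{gopi} have this form.

Our access to $f$ is through two-point queries. We choose two points and receive the values of $F(\cdot;\xi)$ at both, for a fresh $\xi$ that is never used again.
This models a simulator that is run twice with common random numbers.
In optimization, such queries cost a factor of $d$ more than stochastic gradients \cite{duchi}.
Sampling behaves differently. If all sample functions are convex and $L$-Lipschitz, Gopi, Lee and Liu \cite{gopi} reach total variation error $\epsilon$ with $\tilde\fO(\kappa)$ function values, where
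\[
    \kappa=L^2/\mu
\]
and the dependence on $d$ and $1/\epsilon$ is polylogarithmic.

A uniform bound on $L(\xi)$ excludes, for example, the hinge loss with heavy-tailed features. We assume only that
\[
    \BE[L(\xi)^p]\le L^p\qquad\text{for some }p\in(1,2].
\]
It does not suffice to run the sampler of \cite{gopi} with an inflated Lipschitz bound $G$. That run draws about $G^2/\mu$ samples, and each may violate the bound with probability of order $(L/G)^p$.
In fact heavy tails change the complexity. Chen, Chewi, Daskalakis and Rakhlin \cite{chen} proved a lower bound of $\Omega(\kappa^{\frac{p}{2(p-1)}}\epsilon^{-\frac{1}{p-1}})$, which holds in one dimension and with stochastic gradients.
For $p=2$ their algorithms match its dependence on $\epsilon$, but not its dependence on $\kappa$.
These works leave the following question open.
\begin{quote}
\emph{What is the complexity of sampling from function values under heavy-tailed noise? In particular, can two values per sample attain the one-dimensional lower bound in every dimension?}
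\end{quote}

We show that they can, apart from an additive $\kappa\log\kappa$ at $p=2$.
Our starting point is the method of Liu and Luo \cite{liuluo} for finding Goldstein stationary points under the same oracle and moment condition.
They clip the two-point estimator of a smoothed surrogate, and feed it to a scheme whose analysis never uses the smoothness constant of the surrogate.
Our \underline{z}eroth-\underline{o}rder \underline{c}lipped \underline{s}teered \underline{L}angevin (ZOCSL) algorithm follows this plan, with one essential change.
A step along the estimator would add noise in all $d$ directions, so we never take that step.
Instead we run the sampler itself for a short time, with a Brownian motion conditioned to lean in the direction of the step.
The first-order effect is the same, and the second-order error is dimension-free.

For $p\in(1,2)$ the resulting bound is optimal up to a constant depending on $p$.
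For $p=2$ it is optimal up to an absolute constant when $\epsilon\le1/\log(1+\kappa)$, and up to a logarithmic factor otherwise.
Table~\ref{tbl} gives a comparison.
The same algorithm handles nonconvex nonsmooth $f$ under a log-Sobolev inequality, at an extra cost that we do not claim to be optimal.

\begin{table}[t]
\caption{Query complexity for total variation error $\epsilon$ with nonsmooth potentials, for $\kappa\ge2$. The entry $p=\infty$ means that $L(\xi)\le L$ always. The second row specializes \cite[Theorem 3.4 and Remark 5]{chen} to an $L$-Lipschitz potential with Poincar\'e constant $1/\mu$, gradient variance $L^2$ and a warm start.}
\label{tbl}
\begin{center}
\begin{tabular}{ccccc}
\toprule
Method & Oracle & Complexity & $p$ & Reference\\
\midrule
Alternating sampler & values & $\tilde\fO(\kappa)$ & $\infty$ & \cite{gopi}\\\addlinespace
First-order rejection sampling & gradients & $\tilde\fO(\kappa^2\epsilon^{-1})$ & $2$ & \cite{chen}\\\addlinespace
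ZOCSL & two values & $\fO(\kappa\epsilon^{-1}+\kappa\log\kappa)$ & $2$ & Theorem~\ref{thm:main}\\\addlinespace
ZOCSL & two values & $\fO\big(\kappa^{\frac{p}{2(p-1)}}\epsilon^{-\frac{1}{p-1}}\big)$ & $(1,2)$ & Theorem~\ref{thm:main}\\\addlinespace
Lower bound & any & $\Omega\big(\kappa^{\frac{p}{2(p-1)}}\epsilon^{-\frac{1}{p-1}}\big)$ & $(1,2]$ & \cite{chen}, Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Paper Organization}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the model.
Section~\ref{sec:method} states the algorithm and the theorems, and derives the upper bounds from a lemma about a single stage.
Section~\ref{sec:conclusion} lists what remains open. The appendix proves that lemma and the other remaining statements.

\section{Related Work}\label{sec:related}

In zeroth-order optimization, the Gaussian two-point estimator was analyzed by Nesterov and Spokoiny \cite{nesterov}.
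Shamir \cite{shamir} used concentration of measure to control its symmetric version for nonsmooth functions, and we use his argument.
Kornowski and Shamir \cite{kornowski} combined it with the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona \cite{cutkosky}.
Under heavy-tailed noise, the estimator was clipped by Kornilov et al.\ \cite{kornilov} for convex problems, by El Bakkali et al.\ \cite{elbakkali} for smooth nonconvex problems, and by Liu and Luo \cite{liuluo} for nonsmooth nonconvex problems.
All these bounds grow at least linearly in $d$, and none concerns sampling.

For sampling from stochastic function values, Roy et al.\ \cite{roy} and Li and Spall \cite{lispall} insert finite-difference estimators into Langevin discretizations. Their bounds are polynomial in $d$.
Gopi, Lee and Liu \cite{gopi} avoid this dependence by implementing the proximal sampler of Lee, Shen and Tian \cite{lst} with rejection sampling, under a uniform Lipschitz bound.
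Chen et al.\ \cite{chen} allow general noise tails, both for gradients and for values with independent noise.
They clip inside the rejection step and use batches large enough that clipping is unlikely to matter anywhere in the run. Under bounded variance, this makes the cost quadratic in the number of iterations.

With stochastic gradients, Durmus, Majewski and Miasojedow \cite{dmm} analyzed Langevin methods for nonsmooth convex potentials.
For smooth potentials, Vollmer, Zygalakis and Teh \cite{vollmer} and Paulin and Whalley \cite{paulin} obtained bias bounds of first order in the step size.
Ou and Wang \cite{ou} gave tight bounds for smooth potentials and bounded variance in fixed dimension, and Sahin et al.\ \cite{sahin} studied a clipped Langevin method under heavy-tailed noise.
These results do not give dimension-free bounds for our oracle, since one two-point query reveals only one directional difference.

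Several of our tools come from elsewhere.
Choosing the sign of a Gaussian proposal from local information is the idea of the Barker proposal \cite{barker}.
Subsampling at Poisson times is used by the zig-zag sampler \cite{zigzag}, and unbiased rounding to powers of two is used in gradient compression \cite{horvath}.
Our Hermite expansion is a resolvent form of the formula of Veretennikov and Krylov \cite{vk}.
The operator estimates are those of relatively bounded perturbations \cite{kato}, and the burn-in argument follows the spectral profile method \cite{gmt}.
To our knowledge, the recursive steering construction and its error bound are new.

\section{Preliminaries}\label{sec:prelim}

We write $\Norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm of a tensor, and $\gamma$ for the standard Gaussian measure on $\BR^d$.
The symbol $C_p$ denotes a constant that depends only on $p$.

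\begin{assumption}\label{asm:lip}
The function $F$ is jointly measurable, and $F(x;\cdot)$ is integrable for each $x$.
Each $F(\cdot;\xi)$ is $L(\xi)$-Lipschitz on $\BR^d$, and $\BE[L(\xi)^p]\le L^p$ for known $L>0$ and $p\in(1,2]$.
\end{assumption}

\begin{assumption}\label{asm:psi}
The known function $\psi$ is infinitely differentiable, and $\mu I\preceq\nabla^2\psi\preceq\Lambda I$ for some $0<\mu\le\Lambda<\infty$.
\end{assumption}

\begin{assumption}\label{asm:cvx}
The mean $f$ is convex.
\end{assumption}

Assumption~\ref{asm:lip} is the noise model of \cite{kornilov,liuluo}, and it makes $f$ an $L$-Lipschitz function.
No bound below depends on $\Lambda$, and Remark~\ref{rem:psi} removes the smoothness of $\psi$.
Assumption~\ref{asm:cvx} is dropped in Section~\ref{sec:nonconvex}.

\begin{definition}
A two-point query at $(x,y)$ draws an independent $\xi\sim\fP$ and returns $F(x;\xi)$ and $F(y;\xi)$. It reveals neither $\xi$ nor $L(\xi)$.
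The complexity of an algorithm is its expected number of queries. Operations that involve only $\psi$ are not counted.
\end{definition}

\begin{definition}
A probability measure $\varpi$ satisfies the log-Sobolev inequality $\mathrm{LSI}(\rho)$ if all $v\in H^1(\varpi)$ obey
\[
    \mathrm{Ent}_\varpi(v^2):=\int v^2\log\frac{v^2}{\int v^2\,\rd\varpi}\,\rd\varpi\le\frac{2}{\rho}\int\Norm{\nabla v}^2\rd\varpi .
\]
\end{definition}

We use the following classical facts \cite[Chapter 5]{bgl}.
A $\mu$-strongly log-concave measure satisfies $\mathrm{LSI}(\mu)$ (Bakry--\'Emery).
Adding a function of oscillation $c$ to the potential turns $\mathrm{LSI}(\rho)$ into $\mathrm{LSI}(e^{-c}\rho)$ (Holley--Stroock).
Finally, $\mathrm{LSI}(\rho)$ implies a spectral gap of at least $\rho$, and it implies $\int e^{g}\,\rd\varpi\le e^{G^2/(2\rho)}$ for every $G$-Lipschitz $g$ of mean zero (Herbst).

For $\epsilon\in(0,1)$, define the smoothed potential and the associated measures by
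\begin{equation}\label{eq:smooth}
    \delta=\frac{\epsilon}{8L\sqrt d},\qquad f_\delta(x)=\BE_{z\sim\gamma}[f(x+\delta z)],\qquad V=f_\delta+\psi,\qquad \pi_\delta\propto e^{-V},\qquad\pi_{\rm init}\propto e^{-\psi}.
\end{equation}
For a scalar or tensor field $g$, put $\Norm{g}_2=(\int\Norm{g}^2\rd\pi_\delta)^{1/2}$.

\begin{lemma}\label{lem:smooth}
Under Assumptions~\ref{asm:lip} and~\ref{asm:psi}, the following hold.
\begin{enumerate}
    \item $f_\delta$ is infinitely differentiable and $L$-Lipschitz, its Hessian is bounded, and $|f_\delta-f|\le\epsilon/8$.
    \item $\TV(\pi_\delta,\pi)\le\epsilon/4$.
    \item $\Norm{\rd\pi_{\rm init}/\rd\pi_\delta}_2\le e^{\kappa/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first item is standard \cite{nesterov}, with $|f_\delta-f|\le L\delta\sqrt d$.
It gives $\rd\pi_\delta/\rd\pi\ge e^{-\epsilon/4}\ge1-\epsilon/4$, which proves the second.
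The square of the norm in the third item is $\int e^{f_\delta}\,\rd\pi_{\rm init}\int e^{-f_\delta}\,\rd\pi_{\rm init}$, which is at most $e^{\kappa}$ by Herbst's bound.
\end{proof}

For a potential $U$, let $\fL_Uu=\Delta u-\langle\nabla U,\nabla u\rangle$.
The operator $-\fL_V$ on $C_c^\infty$ is essentially self-adjoint in $L^2(\pi_\delta)$ \cite[Section 3.2]{bgl}, and we call its closure $A$.
It is nonnegative, the domain of $A^{1/2}$ is $H^1(\pi_\delta)$, and $\|A^{1/2}u\|_2=\Norm{\nabla u}_2$.
The self-adjoint Markov operator
\[
    S_\nu=\nu(\nu+A)^{-1}
\]
runs the exact Langevin diffusion of $\pi_\delta$ for an exponential time of rate $\nu$.
Since $2\sqrt{\nu a}\le\nu+a$ for $a\ge0$, the spectral theorem gives
\begin{equation}\label{eq:interp}
    \Norm{\nabla u}_2\le\frac{1}{2\sqrt\nu}\Norm{(\nu+A)u}_2\qquad\text{for all }\nu>0\text{ and }u\in\mathrm{dom}(A).
\end{equation}

\section{Methodology}\label{sec:method}
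The sampler runs in stages. Each stage approximates one operator $S_\nu$ using two-point queries.

\subsection{The Algorithm and Main Results}

\begin{definition}
The two-point difference at $x$ in the direction $z$, and its clipped version, are
\begin{equation}\label{eq:two}
    D(x,z;\xi)=\frac{F(x+\delta z;\xi)-F(x-\delta z;\xi)}{2\delta},\qquad \hat D=\max\{-\tau,\min\{D,\tau\}\}.
\end{equation}
\end{definition}

For $z\sim\gamma$, the vector $\hat Dz$ is the Gaussian analogue of the clipped estimator in \cite{liuluo}.
To motivate our construction, consider following the Langevin diffusion of $\psi$ and jumping by $-\hat Dz/N$ at the rings of a Poisson clock of rate $N$.
Up to the clipping bias, the jumps supply the missing drift $-\nabla f_\delta$.
But they also add variance of order $\BE[\hat D^2]/N$ per unit time to every coordinate.
Even for a Gaussian target, the effect of this on total variation is magnified by $\sqrt d$.
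We therefore obtain the displacement from Brownian noise that the diffusion needs in any case.

\begin{definition}[Steered Brownian motion]\label{def:steer}
Let $W$ be a standard Brownian motion in $\BR^d$, and let $Z'\sim\gamma$ be independent of it. For $\lambda>0$ and $z\in\BR^d$, put
\[
    Z=\sqrt{\frac\lambda2}\int_0^\infty e^{-\lambda t}\,\rd W_t+\frac{\sqrt3}{2}Z',\qquad
    W^z_t=W_t+\frac{1-e^{-\lambda t}}{\sqrt{2\lambda}}\,(z-Z).
\]
We denote the law of the path $W^z$ by $\BW(\lambda,z)$.
\end{definition}

Here $Z\sim\gamma$ and $\mathrm{Cov}(W_t,Z)=(1-e^{-\lambda t})I/\sqrt{2\lambda}$. Hence $\BW(\lambda,z)$ is the conditional law of $W$ given $Z=z$.
If $T$ is an independent exponential time of rate $\lambda$, then $\BE[\sqrt2\,W_T^z]=z/(2\sqrt\lambda)$.
So a run of the diffusion driven by $W^z$ can stand in for a jump of that size.

This run must itself feel the drift $-\nabla f_\delta$, so Algorithm~\ref{alg:run} implements it by a recursive call.
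The clock and the driving path of the caller are paused during the call. All random draws are fresh.
Algorithm~\ref{alg:main} chains these runs together.

\begin{algorithm}[t]
\caption{Zeroth-Order Clipped Steered Langevin (ZOCSL)}\label{alg:main}
\textbf{Input}: Accuracy $\epsilon\in(0,1)$, log-Sobolev parameter $\rho>0$, and curvature parameter $\beta\ge0$
\begin{algorithmic}[1]
\STATE Set $\delta=\epsilon/(8L\sqrt d)$, $K=\lceil\kappa\rceil$, and $K'=\lceil\log_2(4/\epsilon)\rceil$. Draw $x\sim\pi_{\rm init}$.
\STATE List the burn-in stages $(\nu,\eta)=(k\rho/16,\,1/8)$ for $k=K,K-1,\dots,1$.
\STATE Append the refinement stages $(\nu,\eta)=(\rho/16,\,2^{-i}/8)$ for $i=1,\dots,K'$.
\FOR{each stage $(\nu,\eta)$ in order}
\STATE Set $\tau=\big(1025L^p/(\eta\sqrt\nu)\big)^{1/(p-1)}$ and $N=2\tau(\sqrt\nu+\beta)$.
\STATE Draw a standard Brownian motion $W$ and set $x\leftarrow{\rm Run}(x,\nu,W)$.
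\ENDFOR
\STATE \textbf{Return:} $x_{\rm out}=x$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{${\rm Run}(x,\lambda,W)$}\label{alg:run}
\textbf{Input}: Point $x$, rate $\lambda$, and driving path $W$. The parameters $\delta,\tau,N$ are those of the current stage.
\begin{algorithmic}[1]
\STATE Draw an exponential time $T$ of rate $\lambda$ and a Poisson clock of rate $N$ on $[0,T]$.
\STATE Start from $X_0=x$. Between rings, follow $\rd X_t=-\nabla\psi(X_t)\,\rd t+\sqrt2\,\rd W_t$.
\FOR{each ring $t$ in increasing order}
\STATE Draw $z\sim\gamma$ and compute $\hat D=\hat D(X_{t-},z;\xi)$ with one query. Set $X_t=X_{t-}$.
\IF{$\hat D\ne0$}
\STATE Find $r\in\{\tau,\tau/2,\tau/4,\dots\}$ with $r/2<|\hat D|\le r$, and set $\lambda'=N^2/(4r^2)$.
\STATE With probability $|\hat D|/r$, draw $W'\sim\BW(\lambda',-{\rm sign}(\hat D)z)$ and set $X_t={\rm Run}(X_{t-},\lambda',W')$.
\ENDIF
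\ENDFOR
\STATE \textbf{Return:} $X_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:lip}, \ref{asm:psi} and~\ref{asm:cvx} hold, and let $\epsilon\in(0,1)$.
Algorithm~\ref{alg:main} with $\rho=\mu$ and $\beta=0$ terminates almost surely, and $\TV({\rm Law}(x_{\rm out}),\pi)\le\epsilon$.
Its expected number of two-point queries is at most
\[
\begin{cases}
    C_p\,\kappa^{\frac{p}{2(p-1)}}\epsilon^{-\frac1{p-1}}, & 1<p<2,\\[0.1cm]
    C_2\,\kappa\big(\epsilon^{-1}+\log(1+\kappa)\big), & p=2.
\end{cases}
\]
\end{theorem}

The matching lower bound is due to Chen et al.\ \cite[Proposition 4.1 and Remark 6]{chen}, who state it for a fixed budget of gradient queries.
Appendix~\ref{app:lower} gives the short proof for our model and for expected cost.

\begin{theorem}[after \cite{chen}]\label{thm:lower}
Let $d\ge1$, $\psi(x)=\mu\Norm{x}^2/2$ and $0<\epsilon\le\min\{1,\sqrt\kappa\}/9$.
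Suppose that an algorithm has total variation error at most $\epsilon$ on every instance that satisfies Assumptions~\ref{asm:lip} and~\ref{asm:cvx}.
Then on some such instance its expected number of draws of $\xi$ is at least
\[
    9^{-\frac p{p-1}}\kappa^{\frac{p}{2(p-1)}}\epsilon^{-\frac1{p-1}}.
\]
This holds even if each draw reveals the whole function $F(\cdot;\xi)$.
\end{theorem}

\begin{remark}
For $\psi(x)=\mu\Norm{x}^2/2$, the motion between rings and the vector $Z$ are determined by finitely many jointly Gaussian integrals, which are independent across coordinates and across time intervals.
The algorithm can then be simulated exactly, with $\fO(d)$ real operations and Gaussian draws per query and per stage.
For general $\psi$ we make no claim about running time.
\end{remark}

\begin{remark}\label{rem:psi}
The query bound of Theorem~\ref{thm:main} extends to every closed $\mu$-strongly convex $\psi\colon\BR^d\to\BR\cup\{+\infty\}$ whose domain has nonempty interior, with $F$ still defined on $\BR^d$.
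Take the Moreau envelope of $\psi-\mu\Norm{\cdot}^2/2$ with parameter $1/n$, convolve it with $\mathcal N(0,n^{-2}I)$, and add back $\mu\Norm{\cdot}^2/2$.
The resulting functions $\psi_n$ satisfy Assumption~\ref{asm:psi}, converge to $\psi$ pointwise, and have a common strongly convex quadratic minorant.
By dominated convergence, $\int e^{L\Norm{x}}|e^{-\psi_n}-e^{-\psi}|\,\rd x\to0$.
So the targets converge in total variation, uniformly over $L$-Lipschitz $f$. It suffices to run the algorithm on a suitable $\psi_n$ with accuracy $\epsilon/2$.
\end{remark}

\subsection{Convergence Analysis}\label{sec:analysis}

The analysis uses three lemmas, all proved in the appendix under Assumptions~\ref{asm:lip} and~\ref{asm:psi}.
The first follows from Bochner's identity. It controls second derivatives without any upper bound on $\nabla^2V$.

\begin{lemma}\label{lem:hess}
Let $\beta=L$, or let $\beta\ge0$ be any number such that $f+\beta^2\Norm{\cdot}^2/2$ is convex.
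Then every $u\in\mathrm{dom}(A)$ has $\nabla u\in H^1(\pi_\delta)$ and
\begin{equation}\label{eq:hess}
    \Norm{\nabla^2u}_2\le\Norm{Au}_2+\beta\Norm{\nabla u}_2 .
\end{equation}
\end{lemma}

The second lemma concerns the clipped difference. None of its bounds involves $d$.

\begin{lemma}\label{lem:clip}
Let $r_j=2^{-j}\tau$ for $j\ge0$, and define
\[
    w_j(x,z)=\frac2{r_j}\,\BE_\xi\Big[|\hat D(x,z;\xi)|\,\mathbf 1\{r_j/2<-\hat D(x,z;\xi)\le r_j\}\Big].
\]
With expectations over independent $z\sim\gamma$ and $\xi\sim\fP$, we have, for every $x$,
\begin{equation}\label{eq:clip1}
    \BE[\hat D^2]\le L^p\tau^{2-p},\qquad \big\|\BE[\hat Dz]-\nabla f_\delta(x)\big\|\le L^p\tau^{1-p}.
\end{equation}
Moreover,
\begin{equation}\label{eq:clip2}
    \sum_{j\ge0}r_j^2\,\sup_x\Norm{w_j(x,\cdot)}_{L^2(\gamma)}\le\frac{128}3L^p\tau^{2-p}.
\end{equation}
\end{lemma}

The third lemma is the main technical result. It says that one stage approximates $S_\nu$ in operator norm.

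\begin{lemma}\label{lem:stage}
Suppose that (\ref{eq:hess}) holds for some $\beta\ge0$. Let $\nu>0$ and $\eta\in(0,1]$, and choose $\tau$ and $N$ as in Algorithm~\ref{alg:main}.
For a standard Brownian motion $W$, the call ${\rm Run}(x,\nu,W)$ terminates almost surely, and its expected number of queries is at most
\begin{equation}\label{eq:stagecost}
    4\Big(1+\frac\beta{\sqrt\nu}\Big)\Big(\frac{L^2}\nu\Big)^{\frac p{2(p-1)}}\Big(\frac{1025}\eta\Big)^{\frac1{p-1}}.
\end{equation}
If the input has density $h\in L^2(\pi_\delta)$ with respect to $\pi_\delta$, then the output has a density $h'$ with
\begin{equation}\label{eq:stage}
    \Norm{h'-S_\nu h}_2\le\eta\Norm{h}_2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We argue for any $\rho$ and $\beta$ such that $\pi_\delta$ satisfies $\mathrm{LSI}(\rho)$ and (\ref{eq:hess}) holds.
When $f$ is convex, so is $f_\delta$. The choice $\rho=\mu$, $\beta=0$ is then valid by Bakry--\'Emery and Lemma~\ref{lem:hess}.

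\emph{Burn-in.}
Let $h\in L^2(\pi_\delta)$ be a probability density. Then $v=S_\nu h$ is also a probability density.
Under the probability measure $v^2\,\rd\pi_\delta/\Norm{v}_2^2$, the mean of $1/v$ is $\Norm{v}_2^{-2}$, so the mean of $\log v$ is at least $\log\Norm{v}_2^2$ by Jensen's inequality.
Hence $\mathrm{Ent}_{\pi_\delta}(v^2)\ge\Norm{v}_2^2\log\Norm{v}_2^2$, and $\mathrm{LSI}(\rho)$ gives $\Norm{\nabla v}_2^2\ge\rho\Norm{v}_2^2\log\Norm{v}_2$.
Pairing the equation $(\nu+A)v=\nu h$ with $v$ gives $\nu\Norm{v}_2^2+\Norm{\nabla v}_2^2\le\nu\Norm{h}_2\Norm{v}_2$. Therefore
\begin{equation}\label{eq:profile}
    \Norm{v}_2\Big(1+\frac\rho\nu\log\Norm{v}_2\Big)\le\Norm{h}_2 .
\end{equation}
Suppose that $\Norm{h}_2\le4^{k+1}$ before the burn-in stage with $\nu=k\rho/16$.
If $\Norm{v}_2>4^k/2$, then $\log\Norm{v}_2>k\log2$. The left side of (\ref{eq:profile}) would then exceed $(4^k/2)(1+16\log2)>4^{k+1}$, which is impossible.
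So (\ref{eq:stage}) gives
\[
    \Norm{h'}_2\le\frac{4^k}2+\frac{4^{k+1}}8=4^k.
\]
The initial density has norm at most $e^{\kappa/2}\le4^{K+1}$ by Lemma~\ref{lem:smooth}.
By induction, the density $h_0$ at the end of the burn-in satisfies $\Norm{h_0-1}_2\le\Norm{h_0}_2\le4$.

\emph{Refinement.}
Let $h_i$ be the density after refinement stage $i$, and put $e_i=\Norm{h_i-1}_2$.
For $\nu=\rho/16$, the spectral gap gives $\Norm{S_\nu h-1}_2\le\Norm{h-1}_2/17$. By (\ref{eq:stage}),
\[
    e_i\le\frac{e_{i-1}}{17}+\frac{2^{-i}}8(1+e_{i-1}).
\]
Since $e_0\le4$ and $8/17+5/8\le4$, induction yields $e_i\le4\cdot2^{-i}$. Thus $e_{K'}\le\epsilon$, and
\[
    \TV({\rm Law}(x_{\rm out}),\pi)\le\frac{e_{K'}}2+\TV(\pi_\delta,\pi)\le\epsilon .
\]

\emph{Cost.}
We sum (\ref{eq:stagecost}) over the stages and use $\sum_{i\le K'}2^{i/(p-1)}\le2(8/\epsilon)^{1/(p-1)}$. The expected number of queries is at most
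\begin{equation}\label{eq:total}
    C_p\Big(1+\frac\beta{\sqrt\rho}\Big)\Big(\frac{L^2}\rho\Big)^{\frac p{2(p-1)}}\bigg(\sum_{k=1}^Kk^{-\frac p{2(p-1)}}+\epsilon^{-\frac1{p-1}}\bigg).
\end{equation}
The sum over $k$ is at most $C_p$ for $p<2$, and at most $1+\log(1+\kappa)$ for $p=2$. Taking $\rho=\mu$ and $\beta=0$ completes the proof.
\end{proof}

\subsection{Nonconvex Nonsmooth Guarantee}\label{sec:nonconvex}
Convexity was used only to choose $\rho$ and $\beta$. Lemma~\ref{lem:hess} always allows $\beta=L$, so we obtain the following extension.

\begin{theorem}\label{thm:nonconvex}
Let Assumptions~\ref{asm:lip} and~\ref{asm:psi} hold, let $\epsilon\in(0,1)$, and suppose that $\pi$ satisfies $\mathrm{LSI}(\alpha)$.
Run Algorithm~\ref{alg:main} with $\rho=\alpha/2$ and any $\beta$ allowed by Lemma~\ref{lem:hess}.
Then $\TV({\rm Law}(x_{\rm out}),\pi)\le\epsilon$, and the expected number of two-point queries is at most
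\[
    C_p\Big(1+\frac\beta{\sqrt\alpha}\Big)\Big(\frac{L^2}\alpha\Big)^{\frac p{2(p-1)}}\Big(\epsilon^{-\frac1{p-1}}+\mathbf 1\{p=2\}\log(1+\kappa)\Big).
\]
\end{theorem}
\begin{proof}
The oscillation of $f_\delta-f$ is at most $1/4$, so $\pi_\delta$ satisfies $\mathrm{LSI}(\alpha/2)$ by Holley--Stroock.
The proof of Theorem~\ref{thm:main} therefore applies, and (\ref{eq:total}) gives the cost.
\end{proof}

If $f$ is weakly convex with modulus $\fO(\alpha)$, this is the rate of Theorem~\ref{thm:main} with $L^2/\alpha$ in place of $\kappa$ outside the logarithm.
For an arbitrary Lipschitz $f$, the extra factor is $1+L/\sqrt\alpha$.

\section{Conclusion}\label{sec:conclusion}
For composite log-concave sampling with $p\in(1,2)$, two values of each sample function give the same minimax rate as full knowledge of it.
That rate is $\Theta(\kappa^{\frac p{2(p-1)}}\epsilon^{-\frac1{p-1}})$ in every dimension.
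The result is theoretical: we have not optimized the constants or run experiments.

Two gaps remain. We do not know whether the additive term $\kappa\log\kappa$ is necessary at $p=2$, or whether the factor $1+\beta/\sqrt\alpha$ is necessary for nonconvex potentials.

\newpage
\appendix
\noindent Appendix~\ref{app:support} records the diffusion theory we use and proves Lemmas~\ref{lem:hess} and~\ref{lem:clip}.
Appendix~\ref{app:main} proves Lemma~\ref{lem:stage}, and Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

\section{Supporting Lemmas}\label{app:support}

Let $\fD$ be the space of $C^1$ functions $u\in\bigcap_{s<\infty}W^{2,s}_{\rm loc}(\BR^d)$ for which $u$, $\nabla u$ and $\fL_\psi u$ are bounded.
For such $u$, the function $\fL_Vu$ is also bounded, because $\nabla f_\delta$ is bounded.
Essential self-adjointness then gives $\fD\subset\mathrm{dom}(A)$, with $Au=-\fL_Vu$.

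\begin{lemma}[Standard diffusion theory]\label{lem:standard}
Let $U\in\{\psi,V\}$, and let $X$ solve $\rd X_t=-\nabla U(X_t)\,\rd t+\sqrt2\,\rd W_t$ with $X_0=x$.
Then $X_t$ has a Lebesgue density for $t>0$, and It\^o's formula holds for $u(X_t)$ whenever $u\in\fD$.
For $\lambda>0$ and bounded Borel $g$, the function $R^U_\lambda g(x)=\BE\int_0^\infty e^{-\lambda t}g(X_t)\,\rd t$ belongs to $\fD$, and $(\lambda-\fL_U)R^U_\lambda g=g$ almost everywhere.
\end{lemma}

These facts hold because $\nabla U$ is smooth and globally Lipschitz.
The boundedness of $\nabla R^U_\lambda g$ follows from the estimate $\Norm{\nabla_x\BE[g(X_t)]}\le C\min\{t,1\}^{-1/2}\sup|g|$ \cite{elworthy}.
Local Sobolev regularity is in \cite[Chapter 9]{gt}, and It\^o's formula for Sobolev functions is in \cite[Section 2.10]{krylov}.
We use the lemma only qualitatively.

\begin{proof}[Proof of Lemma~\ref{lem:hess}]
Since $C_c^\infty$ is a core for $A$ and (\ref{eq:interp}) holds, it suffices to treat $u\in C_c^\infty$.
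The integrated Bochner identity reads
\[
    \Norm{Au}_2^2=\Norm{\nabla^2u}_2^2+\int\langle\nabla u,\nabla^2V\,\nabla u\rangle\,\rd\pi_\delta .
\]
As $\psi$ is convex, it follows that
\[
    \Norm{\nabla^2u}_2^2-\Norm{Au}_2^2\le E,\qquad\text{where }E=-\int\langle\nabla u,\nabla^2f_\delta\,\nabla u\rangle\,\rd\pi_\delta .
\]
If $f+\beta^2\Norm{\cdot}^2/2$ is convex, then $\nabla^2f_\delta\succeq-\beta^2I$. So $E\le\beta^2\Norm{\nabla u}_2^2$, which implies (\ref{eq:hess}).

In general, put $g=\langle\nabla f_\delta,\nabla u\rangle$. Then
$\langle\nabla g,\nabla u\rangle=\langle\nabla u,\nabla^2f_\delta\,\nabla u\rangle+\langle\nabla f_\delta,\nabla^2u\,\nabla u\rangle$.
Integration by parts and $\Norm{\nabla f_\delta}\le L$ give
\[
    E=-\int g\,Au\,\rd\pi_\delta+\int\langle\nabla f_\delta,\nabla^2u\,\nabla u\rangle\,\rd\pi_\delta\le L\Norm{\nabla u}_2\big(\Norm{Au}_2+\Norm{\nabla^2u}_2\big).
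\]
If the last factor is zero, (\ref{eq:hess}) is trivial. Otherwise we divide by it and obtain (\ref{eq:hess}) with $\beta=L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Fix $x$ and $\xi$, and write $\ell=L(\xi)$. Samples with $\ell=0$ contribute nothing, so let $\ell>0$.
The map $z\mapsto D(x,z;\xi)$ is odd and $\ell$-Lipschitz. The Gaussian Poincar\'e and concentration inequalities give
\begin{equation}\label{eq:conc}
    \BE_z[D^2]\le\ell^2,\qquad\gamma(\pm D>t)\le e^{-t^2/(2\ell^2)},\qquad\BE_z[D^4]\le\int_0^\infty8t^3e^{-t^2/(2\ell^2)}\,\rd t=16\ell^4 .
\end{equation}
Hence $\BE_z[\hat D^2]\le\min\{\ell,\tau\}^2\le\ell^p\tau^{2-p}$. Averaging over $\xi$ gives the first bound in (\ref{eq:clip1}).

Gaussian integration by parts gives $\BE[Dz]=\nabla f_\delta(x)$. Also $|D-\hat D|\le\min\{|D|,D^2/(4\tau)\}$.
For a unit vector $a$, the Cauchy--Schwarz inequality and (\ref{eq:conc}) yield
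\[
    \BE_z[(D-\hat D)\langle a,z\rangle]\le\big(\BE_z[(D-\hat D)^2]\big)^{1/2}\le\min\{\ell,\ell^2/\tau\}\le\ell^p\tau^{1-p}.
\]
Averaging over $\xi$ and maximizing over $a$ gives the second bound in (\ref{eq:clip1}).

Finally, $0\le w_j(x,z)\le2\,\BE_\xi[\mathbf 1\{-D>r_j/2\}]$. By Minkowski's inequality and (\ref{eq:conc}),
\[
    \sup_x\Norm{w_j(x,\cdot)}_{L^2(\gamma)}\le2\,\BE_\xi\big[e^{-r_j^2/(16L(\xi)^2)}\big].
\]
Since $r_j^2=\frac43(r_j^2-r_{j+1}^2)$, comparison with an integral shows that
\[
    \sum_{j\ge0}r_j^2e^{-r_j^2/(16\ell^2)}\le\frac43\int_0^{\tau^2}e^{-y/(16\ell^2)}\,\rd y\le\frac43\min\{\tau^2,16\ell^2\}\le\frac{64}3\ell^p\tau^{2-p}.
\]
Averaging over $\xi$ proves (\ref{eq:clip2}).
\end{proof}

\section{Convergence Analysis of the ZOCSL Method}\label{app:main}

Fix the parameters of Lemma~\ref{lem:stage}, and put
\begin{equation}\label{eq:theta}
    b=1+\frac\beta{\sqrt\nu},\qquad\theta=\frac\eta{2050}.\qquad\text{Then}\qquad\frac{L^p\tau^{1-p}}{2\sqrt\nu}=\theta,\qquad\frac{L^p\tau^{2-p}}N=\frac\theta b .
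\end{equation}
We first study any process whose generator is close to $-A$, and show that steering it acts like a jump.
We then show that the generator built from these steered runs is again close to $-A$.

\subsection{Resolvent Estimates}

A \emph{driven process} is specified by a potential $U\in\{\psi,V\}$ and a Markov kernel $J$.
It follows $\rd X_t=-\nabla U(X_t)\,\rd t+\sqrt2\,\rd W_t$ between the rings of a Poisson clock of rate $N$. At a ring it moves to $X_t\sim J(X_{t-},\cdot)$.
The clock and the random seeds of these moves are independent of $W$.
For a standard Brownian motion $W$, its generator and resolvent are
\[
    \fG u=\fL_Uu+N(Ju-u),\qquad R_\lambda g(x)=\BE_x\int_0^\infty e^{-\lambda t}g(X_t)\,\rd t .
\]
By Lemma~\ref{lem:standard}, changing $g$ on a Lebesgue null set does not change $R_\lambda g$.

Let $g$ be bounded and Borel. Conditioning on the first ring gives $R_\lambda g=R^U_{\lambda+N}(g+NJR_\lambda g)$, so $R_\lambda g\in\fD$.
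For $u\in\fD$, It\^o's formula between rings gives
\begin{equation}\label{eq:ito}
    \rd u(X_t)=\fG u(X_t)\,\rd t+\sqrt2\,\langle\nabla u(X_t),\rd W_t\rangle+\rd\mathcal J_t,
\end{equation}
where $\mathcal J$ is a compensated jump martingale. These two facts imply
\begin{equation}\label{eq:inverse}
    (\lambda-\fG)R_\lambda g=g\ \text{ a.e.},\qquad R_\lambda(\lambda-\fG)u=u\ \text{ for }u\in\fD .
\end{equation}
We call the process \emph{$c$-accurate} if
\[
    \Norm{(\fG+A)u}_2\le c\Norm{(\nu+A)u}_2\qquad\text{for all }u\in\fD .
\]

\begin{lemma}\label{lem:res}
Consider a $\frac12$-accurate process and let $\lambda\ge\nu$.
Let $g$ be a bounded Borel scalar or tensor field, on which operators act componentwise. Then
\begin{equation}\label{eq:res1}
    \Norm{(\lambda+A)R_\lambda g}_2\le2\Norm{g}_2,\qquad\Norm{R_\lambda g}_2\le\frac{2\Norm{g}_2}\lambda,\qquad\Norm{\nabla R_\lambda g}_2\le\frac{\Norm{g}_2}{\sqrt\lambda}.
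\end{equation}
If also $g\in H^1(\pi_\delta)$ and $\nu\Norm{g}_2^2+\Norm{\nabla g}_2^2\le B^2$ for some $B\ge0$, then
\begin{equation}\label{eq:res2}
    \Norm{\lambda R_\lambda g-g}_2\le\frac{3B}{2\sqrt\lambda},\qquad\Norm{\lambda\nabla R_\lambda g}_2\le\frac{3B}2 .
\end{equation}
\end{lemma}
\begin{proof}
It suffices to treat scalar $g$ and then sum squares over components.
Let $v=R_\lambda g$. By (\ref{eq:inverse}), $(\lambda+A)v=g+(\fG+A)v$.
Accuracy and $\lambda\ge\nu$ give $\Norm{(\lambda+A)v}_2\le\Norm{g}_2+\frac12\Norm{(\lambda+A)v}_2$.
This norm is finite, so the first bound in (\ref{eq:res1}) follows. The other two follow from $A\ge0$ and (\ref{eq:interp}).

For (\ref{eq:res2}), let $y=S_\lambda g=\lambda R^V_\lambda g\in\fD$. By (\ref{eq:inverse}),
\[
    \lambda R_\lambda g-y=R_\lambda\big((\lambda+A)y-(\lambda-\fG)y\big)=R_\lambda(\fG+A)y .
\]
The hypothesis says that $\|(\nu+A)^{1/2}g\|_2\le B$. For $a\ge0$ we have
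$\frac{\lambda\sqrt{\nu+a}}{\lambda+a}\le\sqrt\lambda$ and $\frac{\sqrt a}{\lambda+a}\le\frac1{2\sqrt\lambda}$.
The spectral theorem therefore gives
\[
    \Norm{(\nu+A)y}_2\le\sqrt\lambda\,B,\qquad\Norm{y-g}_2\le\frac B{2\sqrt\lambda},\qquad\Norm{\nabla y}_2\le B .
\]
Hence $\Norm{(\fG+A)y}_2\le\sqrt\lambda B/2$. By (\ref{eq:res1}), the function $\lambda R_\lambda g-y$ has norm at most $B/\sqrt\lambda$, and its gradient has norm at most $B/2$.
The triangle inequality gives (\ref{eq:res2}).
\end{proof}

\subsection{The Effect of Steering}

\begin{lemma}\label{lem:steer}
Consider a $\frac12$-accurate process, and let $\lambda\ge\nu$ and $u\in\fD$.
Let $Q_\lambda(x,z)=\BE[u(X_T)]$, where the process starts at $x$, its driving path has law $\BW(\lambda,z)$, and $T$ is an independent exponential time of rate $\lambda$.
Then the remainder
\[
    E_\lambda(x,z)=Q_\lambda(x,z)-u(x)-\frac{\langle\nabla u(x),z\rangle}{2\sqrt\lambda}
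\]
satisfies
\[
    \Norm{E_\lambda}_{L^2(\pi_\delta\otimes\gamma)}\le\frac{6b}\lambda\Norm{(\nu+A)u}_2 .
\]
\end{lemma}
\begin{proof}
Define tensor fields $c_k$ of order $k$, with components in $\fD$, by
\[
    c_0=\lambda R_\lambda u,\qquad c_k=\sqrt\lambda\,R_{(k+1)\lambda}\nabla c_{k-1}\quad(k\ge1).
\]

\emph{Step 1: the Hermite coefficients of $Q_\lambda(x,\cdot)$.}
Drive the process from $x$ by a standard Brownian motion $W$, and define $Z$ as in Definition~\ref{def:steer}.
Then $Q_\lambda(x,Z)=\BE[u(X_T)\mid Z]$.
Let $\mathrm{He}_k$ be the Hermite polynomials, defined by $e^{sy-s^2/2}=\sum_ks^k\mathrm{He}_k(y)/k!$.
We claim that, for every unit vector $a$,
\begin{equation}\label{eq:hermite}
    \frac1{k!}\BE\big[u(X_T)\,\mathrm{He}_k(\langle a,Z\rangle)\big]=\langle c_k(x),a^{\otimes k}\rangle .
\end{equation}
Let $\mathcal F_t$ be generated by $W$, the clock and the seeds up to time $t$. Put
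\[
    Y_t=\sqrt{\frac\lambda2}\int_0^te^{-\lambda s}\langle a,\rd W_s\rangle,\qquad I_0(t)=1,\qquad I_k(t)=\int_0^tI_{k-1}(s)\,\rd Y_s .
\]
Each $I_k$ is a continuous martingale that is bounded in $L^2$.
The variable $\langle a,Z\rangle-Y_t$ is a centered Gaussian of variance $1-\BE[Y_t^2]$, independent of $\mathcal F_t$. Hence
\[
    \BE\big[e^{s\langle a,Z\rangle-s^2/2}\mid\mathcal F_t\big]=e^{sY_t-s^2\BE[Y_t^2]/2}=\sum_{k\ge0}s^kI_k(t),
\]
and so $\BE[\mathrm{He}_k(\langle a,Z\rangle)\mid\mathcal F_t]=k!\,I_k(t)$.
The left side of (\ref{eq:hermite}) is therefore $\Phi_k(\lambda,\lambda u)$, where
\[
    \Phi_k(\sigma,g)=\BE\int_0^\infty e^{-\sigma t}I_k(t)g(X_t)\,\rd t .
\]
Let $g$ be bounded and $v=R_\sigma g$. By (\ref{eq:ito}) and (\ref{eq:inverse}), the process
$\mathcal M_t=e^{-\sigma t}v(X_t)+\int_0^te^{-\sigma s}g(X_s)\,\rd s$
is a bounded martingale, with continuous martingale part $\sqrt2\int_0^te^{-\sigma s}\langle\nabla v(X_s),\rd W_s\rangle$.
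For $k\ge1$ we have $I_k(0)=0$, so $\BE[I_k(t)\mathcal M_t]$ equals the expected covariation. With $\partial_a=\langle a,\nabla\rangle$, this reads
\[
    \BE\big[e^{-\sigma t}I_k(t)v(X_t)\big]+\BE\int_0^te^{-\sigma s}I_k(s)g(X_s)\,\rd s
    =\sqrt\lambda\,\BE\int_0^te^{-(\sigma+\lambda)s}I_{k-1}(s)\,\partial_av(X_s)\,\rd s .
\]
Letting $t\to\infty$ gives
\[
    \Phi_k(\sigma,g)=\Phi_{k-1}\big(\sigma+\lambda,\sqrt\lambda\,\partial_aR_\sigma g\big).
\]
We apply this identity $k$ times and use $\Phi_0(\sigma,g)=R_\sigma g(x)$. This proves (\ref{eq:hermite}).

By (\ref{eq:hermite}), the degree-$k$ Hermite component of $Q_\lambda(x,\cdot)$ has the symmetrization of $c_k(x)$ as its coefficient tensor.
Its squared norm in $L^2(\gamma)$ is thus at most $k!\Norm{c_k(x)}^2$.
The components of degree $0$ and $1$ are $c_0(x)$ and $\langle c_1(x),z\rangle$.
Parseval's identity, integrated over $x$, gives
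\begin{equation}\label{eq:parseval}
    \Norm{E_\lambda}^2_{L^2(\pi_\delta\otimes\gamma)}\le\Norm{c_0-u}_2^2+\Big\|c_1-\frac{\nabla u}{2\sqrt\lambda}\Big\|_2^2+\sum_{k\ge2}k!\Norm{c_k}_2^2 .
\end{equation}

\emph{Step 2: bounds on the coefficients.}
Let $M=\Norm{(\nu+A)u}_2$ and $B=bM$. By (\ref{eq:hess}) and (\ref{eq:interp}),
\begin{equation}\label{eq:B}
    \big(\nu\Norm{\nabla u}_2^2+\Norm{\nabla^2u}_2^2\big)^{1/2}\le\big(\nu\Norm{\nabla u}_2^2+\Norm{Au}_2^2\big)^{1/2}+\beta\Norm{\nabla u}_2\le M+\frac{\beta M}{2\sqrt\nu}\le B .
\end{equation}
Accuracy gives $\Norm{\fG u}_2\le\Norm{Au}_2+M/2\le3B/2$, and (\ref{eq:inverse}) gives $c_0-u=R_\lambda\fG u$. By (\ref{eq:res1}),
\[
    \Norm{c_0-u}_2\le\frac{3B}\lambda,\qquad\Norm{\nabla(c_0-u)}_2\le\frac{3B}{2\sqrt\lambda}.
\]
Next write $2\sqrt\lambda\,c_1=2\lambda R_{2\lambda}\nabla u+2\lambda R_{2\lambda}\nabla(c_0-u)$.
We apply (\ref{eq:res2}) and (\ref{eq:B}) to the first term, and (\ref{eq:res1}) to the second:
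\[
    \big\|2\sqrt\lambda\,c_1-\nabla u\big\|_2\le\frac{3B}{2\sqrt{2\lambda}}+\frac{3B}{\sqrt\lambda}\le\frac{5B}{\sqrt\lambda},\qquad
    \big\|2\sqrt\lambda\,\nabla c_1\big\|_2\le\frac{3B}2+\frac{3\sqrt2B}2\le4B .
\]
For $k\ge2$, the bounds (\ref{eq:res1}) give
\[
    \Norm{\nabla c_k}_2\le\frac{\Norm{\nabla c_{k-1}}_2}{\sqrt{k+1}},\qquad\Norm{c_k}_2\le\frac{2\Norm{\nabla c_{k-1}}_2}{(k+1)\sqrt\lambda}.
\]
The first implies $k!\Norm{\nabla c_{k-1}}_2^2\le2\Norm{\nabla c_1}_2^2\le8B^2/\lambda$ for all $k\ge2$. The second then implies
\[
    \sum_{k\ge2}k!\Norm{c_k}_2^2\le\frac{32B^2}{\lambda^2}\sum_{k\ge2}\frac1{(k+1)^2}\le\frac{16B^2}{\lambda^2}.
\]
So the right side of (\ref{eq:parseval}) is at most $(9+25/4+16)B^2/\lambda^2\le36B^2/\lambda^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stage}}

\begin{proof}
\emph{Step 1: cost and termination.}
Give the top-level call depth $0$, and let $n_i$ be the expected number of queries made directly by calls of depth $i$.
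A call with rate $\lambda$ has $N/\lambda$ rings in expectation, so $n_0\le N/\nu$.
Given the value $\hat D\neq0$ of a query, the expected number of rings in the call that it may launch is
\[
    \frac{|\hat D|}r\cdot N\cdot\frac{4r^2}{N^2}\le\frac{8\hat D^2}N .
\]
By (\ref{eq:clip1}) and (\ref{eq:theta}), the conditional mean of this quantity given the past is at most $8\theta\le1/2$.
Hence $n_i\le2^{-i}N/\nu$.
The expected total is at most $2N/\nu=4b\tau/\sqrt\nu$, which equals (\ref{eq:stagecost}).
In particular, there are finitely many queries and calls almost surely.

\emph{Step 2: processes of bounded depth.}
For the analysis only, define driven processes $X^{(m)}$ with generators $\fG_m$ as follows.
The process $X^{(0)}$ is the exact diffusion, with $U=V$ and $J$ the identity.
The process $X^{(m+1)}$ has $U=\psi$. Its kernel $J_m$ is the body of the loop in Algorithm~\ref{alg:run}, with the recursive call replaced by a run of $X^{(m)}$ that is driven by $W'$ for an exponential time of rate $\lambda'$.

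We show by induction that every $X^{(m)}$ is $(\eta/2)$-accurate.
This is clear for $m=0$, because $\fG_0=-A$ on $\fD$.
Assume it for $m$. Fix $u\in\fD$, and put $M=\Norm{(\nu+A)u}_2$ and $\lambda_j=N^2/(4r_j^2)$.
Since $\lambda_j\ge N^2/(4\tau^2)\ge\nu$ and $\eta\le1$, Lemma~\ref{lem:steer} applies to $X^{(m)}$ at each rate $\lambda_j$.

The steering direction is $z$ when $\hat D<0$ and $-z$ when $\hat D>0$.
As $\hat D$ is odd in $z$, these two cases contribute equally. Therefore
\[
    J_mu(x)-u(x)=\sum_{j\ge0}\int w_j(x,z)\big(Q_{\lambda_j}(x,z)-u(x)\big)\,\gamma(\rd z).
\]
We have $1/(2\sqrt{\lambda_j})=r_j/N$. Also, since $|\hat D|$ is even in $z$,
\[
    \sum_{j\ge0}r_j\int w_j(x,z)\,z\,\gamma(\rd z)=\BE\big[(|\hat D|-\hat D)z\big]=-\BE[\hat Dz].
\]
Combining these identities with $\fL_\psi u+Au=\langle\nabla f_\delta,\nabla u\rangle$, we obtain, for almost every $x$,
\[
    (\fG_{m+1}+A)u(x)=\big\langle\nabla f_\delta(x)-\BE[\hat Dz],\nabla u(x)\big\rangle+N\sum_{j\ge0}\int w_j(x,z)E_{\lambda_j}(x,z)\,\gamma(\rd z).
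\]
By (\ref{eq:clip1}), (\ref{eq:interp}) and (\ref{eq:theta}), the first term has $L^2(\pi_\delta)$ norm at most $\theta M$.
For the second term we use the Cauchy--Schwarz inequality in $z$, then Lemma~\ref{lem:steer}, (\ref{eq:clip2}) and (\ref{eq:theta}). Its norm is at most
\[
    N\sum_{j\ge0}\sup_x\Norm{w_j(x,\cdot)}_{L^2(\gamma)}\cdot\frac{24\,b\,r_j^2}{N^2}M\le\frac{24b}N\cdot\frac{128}3L^p\tau^{2-p}M=1024\,\theta M .
\]
The total is $1025\,\theta M=\eta M/2$, which completes the induction.

\emph{Step 3: passage to the algorithm.}
Let $g$ be bounded and Borel, and let $v=R^{(m)}_\nu g$, where $R^{(m)}$ is the resolvent of $X^{(m)}$.
Applying $S_\nu$ to $(\nu+A)v=g+(\fG_m+A)v$ gives $\nu v-S_\nu g=S_\nu(\fG_m+A)v$.
By Step 2 and (\ref{eq:res1}),
\begin{equation}\label{eq:depthm}
    \big\|\nu R^{(m)}_\nu g-S_\nu g\big\|_2\le\frac\eta2\Norm{(\nu+A)v}_2\le\eta\Norm{g}_2 .
\end{equation}
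Let $P$ be the Markov kernel of the top-level call ${\rm Run}(\cdot,\nu,W)$.
For $m\ge1$, couple this call with a run of $X^{(m)}$ for an exponential time of rate $\nu$, using the same random draws.
The outputs agree unless the algorithm makes a call of depth $m$. That event has probability at most $n_{m-1}\le2^{1-m}N/\nu$, for every starting point.
Hence $\nu R_\nu^{(m)}g\to Pg$ uniformly, and (\ref{eq:depthm}) gives $\Norm{Pg-S_\nu g}_2\le\eta\Norm{g}_2$.

Finally, let the input have density $h$. Since $S_\nu$ is self-adjoint, every bounded Borel $g$ satisfies
\[
    \bigg|\int(Pg)\,h\,\rd\pi_\delta-\int g\,(S_\nu h)\,\rd\pi_\delta\bigg|\le\eta\Norm{h}_2\Norm{g}_2 .
\]
The first integral is the expectation of $g$ at the output.
By the Riesz representation theorem, the output has a density $h'\in L^2(\pi_\delta)$, and it satisfies (\ref{eq:stage}).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

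\begin{proof}
Let $s=(9\epsilon/\sqrt\kappa)^{p/(p-1)}\in(0,1]$. In the first instance, $F\equiv0$.
In the second, $F(x;\xi)=Ls^{-1/p}x_1$ with probability $s$, and $F(\cdot;\xi)\equiv0$ otherwise.
Both instances satisfy Assumptions~\ref{asm:lip} and~\ref{asm:cvx}, and the second has $f(x)=9\epsilon\sqrt\mu\,x_1$.

The two targets are Gaussians with covariance $I/\mu$, and their means are $9\epsilon/\sqrt\mu$ apart.
Their total variation distance is $\Pr(|G|\le9\epsilon/2)$, where $G$ is a standard normal variable.
By concavity, $\Pr(|G|\le t)\ge t\Pr(|G|\le1)\ge2t/3$ for $t\in[0,1]$. So the distance is at least $3\epsilon$.

Run the algorithm on both instances with the same internal randomness, and let $n$ be its number of draws on the first.
The variable $n$ is independent of the samples of the second instance.
The runs agree unless one of the first $n$ of those samples is nonzero, which has probability at most $s\,\BE[n]$.
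The triangle inequality gives $3\epsilon\le2\epsilon+s\,\BE[n]$. Hence $\BE[n]\ge\epsilon/s$, which is the stated bound.
\end{proof}

\end{document}
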